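# A linear remainder term in Prékopa's inequality, with optimal dependence on the weights

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In this paper we add a remainder term to Prékopa's theorem on logarithmic concave measures, and to the integral inequality from which it follows. The remainder is linear in the distance of the sets from convexity. Its dependence on the weights is optimal up to a factor depending only on the dimension.

A function $p:R^n\to[0,\infty)$ is logarithmic concave (briefly, log-concave) if $p(\lambda x+(1-\lambda)y)\ge p(x)^\lambda p(y)^{1-\lambda}$ for all $x,y$ and $0<\lambda<1$. It generates the measure $P(A)=\int_Ap$, which need not be finite. All sets and functions below are Lebesgue measurable, $|A|$ is Lebesgue measure, and $\|\cdot\|$ is the $L^1$ norm. The main theorem of [16], stated there for convex sets, is the following.

**Theorem 1** (Prékopa). *If $P$ is generated by a log-concave function, $0<\lambda<1$ and $S\supset\lambda A+(1-\lambda)B$, then $P(S)\ge P(A)^\lambda P(B)^{1-\lambda}$.*

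It rests on the Prékopa–Leindler inequality [13], [16]: if $\lambda_i>0$, $\sum\lambda_i=1$, and the nonnegative functions $f_1,\dots,f_k,h$ satisfy

$$h(\lambda_1x_1+\dots+\lambda_kx_k)\ge\prod f_i(x_i)^{\lambda_i}\qquad(x_1,\dots,x_k\in R^n),\tag{1.1}$$

then

$$\int h\ge\prod\Big(\int f_i\Big)^{\lambda_i}.\tag{1.2}$$

We shall also use its consequence that marginals of log-concave functions are log-concave.

For a set with $0<P(A)<\infty$, and for a function $u\ge0$ with $0<\int u<\infty$, put

$$\kappa_P(A)=\inf_K\frac{P(A\triangle K)}{P(A)},\qquad \Delta(u)=\inf_\ell\|u-\ell\|,\qquad\kappa(u)=\frac{\Delta(u)}{\int u}.$$

Here $K$ runs over the convex sets and $\ell$ over the integrable log-concave functions. Both $\kappa_P$ and $\kappa$ lie in $[0,1]$. We put $\Delta(0)=0$, and write $\kappa(A)$ when $P$ is Lebesgue measure. Throughout, $c,C,c_n,C_n$ denote positive constants depending only on the dimension.

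**Theorem 2.** *Let $P$ be generated by a log-concave function on $R^n$, and let $0<\lambda<1$. If $A,B,S$ have finite positive $P$-measure and $S\supset\lambda A+(1-\lambda)B$, then*

$$P(S)\ge P(A)^\lambda P(B)^{1-\lambda}\Big[1+c_n\lambda(1-\lambda)\big(\kappa_P(A)+\kappa_P(B)+\kappa_P(S)\big)\Big].\tag{1.3}$$

**Theorem 3.** *Let $k\ge2$, $\lambda_1\ge\dots\ge\lambda_k>0$ and $\sum\lambda_i=1$. If the nonnegative functions $f_1,\dots,f_k,h$ on $R^n$ have finite positive integrals and satisfy* (1.1), *then*

$$\int h\ge\prod\Big(\int f_i\Big)^{\lambda_i}\Big[1+c_n\sum_{i=1}^k\lambda_i(1-\lambda_i)\kappa(f_i)+c_n(1-\lambda_1)\kappa(h)\Big].\tag{1.4}$$

No closeness to equality is assumed, and $c_n$ does not depend on $P$, $k$ or the weights. Section 5 shows that the first powers and the order of each coefficient are best possible. One step of the proof uses compactness, so we obtain no numerical value for $c_n$.

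To compare with earlier work, let $k=2$ and $\tau=\min(\lambda,1-\lambda)$, and let $1+\delta$ be the ratio of the two sides of (1.2). Theorem 3 says that each of the three functions lies within relative distance $C_n\delta/\tau$ of a log-concave function.

The case $\delta=0$ was described by Dubuc [6]. Böröczky, Figalli and Ramos [4] gave a quantitative estimate for arbitrary measurable functions. Figalli, van Hintum and Tiba [8] obtained the distance $C_{n,\lambda}\sqrt\delta$ in general, and $C_{n,\lambda}\delta$ when $f_1=f_2$. The bound $C_n\sqrt{\delta/\tau}$ is proved in [8], and by Machado and Ramos [15], when one of $f_1,f_2$ is log-concave. These square root estimates also show that $f_1$ and $f_2$ are close to each other after normalization and translation. For that conclusion the square root is optimal, and our log-concave approximants are allowed to differ.

For Lebesgue measure, sets of equal volume and small $\delta$, it is proved in [7] that the convex hulls exceed the sets by a proportion at most $\tau^{-Cn^8}\delta$. Linear bounds for $A=B$ and for $n=2$ are due to van Hintum, Spink and Tiba [11], [12].

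The main point of (1.3) and (1.4) is that the optimal coefficient is obtained also for the set or function of dominant weight, and for $S$ and $h$. Convex hulls cannot give this. If $B$ is the unit cube and $A$ is $B$ together with a point at distance $\varepsilon$ above the centre of a facet, then $|(1-\tau)A+\tau B|\le1+\tau^{n-1}\varepsilon$, while the hull of $A$ has volume $1+\varepsilon/n$. The estimate for the dominant weight gives, as $\tau\to0$, linear remainders in the isoperimetric and logarithmic Sobolev inequalities (Theorems 10 and 11).

We use none of the stability theorems just quoted, but several of our devices are known. Cutting two sets by parallel hyperplanes goes back to Hadwiger and Ohmann [10] and is central in [7]. Level sets are compared in [4], [8], [15], and compactness was used for the Brunn–Minkowski inequality by Christ [5]. The ellipsoids of Section 4 are modelled on Macbeath regions and the cap coverings of Bárány and Larman [1].

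**2. The deficit of a function.** By a *triple* we mean three nonnegative integrable functions $f,g,h$ on $R^n$, together with a number $0<\lambda<1$, such that

$$h(\lambda x+(1-\lambda)y)\ge f(x)^\lambda g(y)^{1-\lambda}\quad(x,y\in R^n),\qquad\int f=\int g=m.$$

The value $+\infty$ is allowed, with $0\cdot\infty=0$. Decreasing $f,g$ and increasing $h$ on null sets, we may always take them Borel measurable. The *deficit* of the triple is

$$D=\frac{\int h-m}{\lambda(1-\lambda)}\ge0.$$

For an integrable $u\ge0$, let $\Gamma(u)$ be the infimum of the deficits of all triples, with any $\lambda$, in which one of the three functions equals $u$ almost everywhere. Taking $f=g=0$ and $\lambda=1/2$ shows that $\Gamma(u)\le4\int u$. We shall prove that $\Delta\le C_n\Gamma$.

Put $W_u(s)=|\{u>e^{-s}\}|$, and define functions on $R^{n+1}$ and $R^2$, respectively, by

$$\hat u(x,s)=e^{-s}\,1_{\{u(x)>e^{-s}\}},\qquad u^\sharp(x,s)=e^{-s}\,1_{\{0<x<W_u(s)\}}.$$

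Both have the same integral as $u$, and $\|\hat u-\hat v\|=\|u-v\|$.

**Theorem 4.** a) *If $a>0$ and $T$ is an invertible affine map, then $\Gamma(a\,u\circ T)=a|\det T|^{-1}\Gamma(u)$.*

b) *$\Gamma$ does not increase when $u$ is replaced by a marginal, by its convolution with a log-concave probability density, by $\hat u$, or, if $n=1$, by $u^\sharp$.*

c) *If $H_1,H_2,\dots$ are half-spaces and $R_j=H_j\setminus\bigcup_{i<j}H_i$, then*

$$\sum_j\Gamma(u1_{R_j})\le\Gamma(u).\tag{2.1}$$

*In particular $\Gamma(u1_R)\le\Gamma(u)$ for every convex polyhedron $R$.*

**Proof.** Part a) is clear. Each operation in b), applied to all members of a triple, gives a triple with the same deficit. For marginals this is (1.2). For convolution with $\ell$, take marginals of the triple $f(x)\ell(w-x)$, $g(x)\ell(w-x)$, $h(x)\ell(w-x)$. For $\hat u$ use the inclusion

$$\lambda\{f>e^{-s}\}+(1-\lambda)\{g>e^{-t}\}\subset\{h>e^{-\lambda s-(1-\lambda)t}\},\tag{2.2}$$

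and for $u^\sharp$ combine it with the Brunn–Minkowski inequality on the line.

For c) it suffices to prove $\Gamma(u1_H)+\Gamma(u1_{H^c})\le\Gamma(u)$ for $H=\{x_1\le z\}$, and we may assume that neither piece is null. Take a triple containing $u$. If $m=0$, then $u=h$, and the left side is at most $4\int h\le D$.

If $m>0$, continuity gives real numbers $a,b$ with $\int_{x_1\le a}f=\int_{x_1\le b}g$ such that $z$ equals $a$, $b$ or $\lambda a+(1-\lambda)b$, according as $u$ is $f$, $g$ or $h$. Cut $f,g,h$ at $x_1=a$, $x_1=b$ and $x_1=\lambda a+(1-\lambda)b$, respectively. This gives two triples whose deficits add up to $D$. ∎

The next statement is a multiplicative form of a theorem of Ruzsa [18], whose method we follow. We use Raikov's inequality [17]: nonempty compact sets on a circle of length $a$ satisfy $|X+Y|\ge\min(a,|X|+|Y|)$.

**Theorem 5.** *Let $A,B,S\subset R^1$ have finite positive measure, and let $S\supset\lambda A+(1-\lambda)B$. Put $M=|A|^\lambda|B|^{1-\lambda}$ and $\tau=\min(\lambda,1-\lambda)$. Then*

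$$|S|\ge M\Big(1+\frac\tau{12}\max\{\kappa(A),\kappa(B),\kappa(S)\}\Big).$$

**Proof.** By inner approximation we may take $A,B$ compact. Put $X=\lambda A$, $Y=(1-\lambda)B$ and $\sigma=|S|-|X|-|Y|\ge0$. The inequality of the means gives

$$|X|+|Y|-\tau\big(|A|^{1/2}-|B|^{1/2}\big)^2\ge M.$$

This settles the case $|A|/|B|\notin[1/2,2]$. Otherwise $|X|,|Y|\ge\tau M/2$, and we may assume $\sigma<\tau M/2$.

After translations and a possible interchange, let the convex hulls of $X,Y$ be $[0,a]$, $[0,b]$, where $a\ge b$. Modulo $a$, every residue of $Y$ occurs at least twice in $X+Y$. Hence

$$|X+Y|\ge\min(a,|X|+|Y|)+|Y|.$$

Since $\sigma<|Y|$, we get $a\le|X|+\sigma$. Modulo $b$, every residue of $X$ occurs more often in $X\cup(X+b)$ than in $X$. Hence

$$|X+Y|\ge|X|+|X\cap[0,b]|\ge|X|+b-\sigma,$$

and so $b\le|Y|+2\sigma$. It follows that $|S\triangle[0,a+b]|\le4\sigma$. Thus all three values of $\kappa$ are at most $4\sigma/(\tau M)$, while $|S|\ge M+\sigma$. ∎

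For an integrable $u\ge0$ on $R^1$ define

$$\omega(u)=\int_0^\infty\inf_I|\{u>t\}\triangle I|\,dt,$$

where $I$ runs over the intervals. Then $|\omega(u)-\omega(v)|\le\|u-v\|$, and $\omega$ vanishes on log-concave functions. For $u$ on $R^n$ and a unit vector $\theta$, let $u_y(t)=u(y+t\theta)$, $y\in\theta^\perp$.

**Theorem 6.** *On $R^1$ we have $\omega\le24\Gamma$. Further, let $\psi$ be an $L^1$-continuous functional of nonnegative functions on $R^1$ with $0\le\psi(v)\le\min(\Gamma(v),\int v)$. Then for every $u$ on $R^n$ and every direction $\theta$,*

$$\int_{\theta^\perp}\psi(u_y)\,dy\le2\Gamma(u);\qquad\text{in particular}\quad\int_{\theta^\perp}\omega(u_y)\,dy\le48\Gamma(u).\tag{2.3}$$

**Proof.** We begin with an observation. Suppose that a triple $f_0,g_0,h_0$ of deficit $D$ satisfies

$$h_0(z)\ge f_0(x)^\lambda g_0(y)^{1-\lambda}\big(1+\lambda(1-\lambda)\max\{\alpha(x),\beta(y),\gamma(z)\}\big)\tag{2.4}$$

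whenever $z=\lambda x+(1-\lambda)y$, where $\alpha,\beta,\gamma$ take values in $[0,1]$. Then

$$\int\alpha f_0\le2D,\qquad\int\beta g_0\le2D,\qquad\int\gamma h_0\le2D.\tag{2.5}$$

Indeed, $(1+(1-\lambda)\alpha)^\lambda\le1+\lambda(1-\lambda)\alpha$, so (1.2) applies to $(1+(1-\lambda)\alpha)f_0$, $g_0$, $h_0$. Since $(1+t)^\lambda\ge1+\lambda t/2$ on $[0,1]$, the first inequality follows. The second is symmetric to it. For the third, apply (1.2) to $f_0$, $g_0$, $h_0/(1+\lambda(1-\lambda)\gamma)$.

Given a triple on $R^1$, take $f_0(s)=e^{-s}W_f(s)$ and $\alpha(s)=\kappa(\{f>e^{-s}\})/12$, with $\alpha=0$ for null level sets. Treat $g,h$ likewise. Then (2.4) follows from (2.2) and Theorem 5, and (2.5) says that $\omega(f),\omega(g),\omega(h)\le24D$.

Given a triple on $R^n$, $n\ge2$, let $f_0,g_0,h_0$ be its marginals on $\theta^\perp$. Put $\alpha(x)=\psi(f_x)/f_0(x)$ if $0<f_0(x)<\infty$, and $\alpha(x)=0$ otherwise. Define $\beta,\gamma$ likewise. In checking (2.4) we may assume that $M=f_0(x)^\lambda g_0(y)^{1-\lambda}>0$ and $h_0(z)<\infty$. Then

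$$Mf_x/f_0(x),\qquad Mg_y/g_0(y),\qquad h_z$$

form a triple on $R^1$. Since $\psi\le\Gamma$ and $h_0(z)\ge M$, its deficit is at least $M\max\{\alpha(x),\beta(y),\gamma(z)\}$. This is (2.4), and (2.5) gives (2.3). ∎

We deduce that sparse holes contribute linearly to $\Gamma$.

**Theorem 7.** *There is $\varepsilon_0=\varepsilon_0(n)>0$ with the following property. Let $E$ be an ellipsoid, $2E$ its concentric double, and $N=\{u=0\}\cap2E$. If $u\ge a>0$ on $2E\setminus N$ and $|N|\le\varepsilon_0|E|$, then $\Gamma(u)\ge a|N\cap E|/96$.*

**Proof.** We may assume that $E$ is the unit ball. Call a line $L$ meeting $E$ good if $L\cap N$ has length at most $1/2$.

An interval of $L$ either contains $L\cap E$ or misses one of the two segments of $L\cap(2E\setminus E)$. Each of these segments has length at least $1$. So on a good line, for $0<t<a$, every interval differs from $\{u>t\}$ by at least the length of $L\cap N\cap E$. Hence $\omega(u|_L)$ is at least $a$ times this length.

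If a line through $x\in E$ is not good, it meets $N$ in length at least $1/4$ outside the ball of radius $1/8$ about $x$. By polar coordinates about $x$, at least half of all directions give good lines through $x$, provided $\varepsilon_0$ is small. Now average (2.3) over $\theta$. ∎

**3. Functions of small deficit.** In this section we prove a qualitative form of the inequality $\Delta\le C_n\Gamma$. We use two results of Borell [3]. A weak limit of log-concave probability measures is a log-concave measure. A log-concave probability measure that is not carried by a hyperplane has a log-concave density.

**Theorem 8.** *For every $\eta>0$ there is $\varepsilon=\varepsilon(n,\eta)\in(0,1]$ such that $\Delta(u)>\eta\int u$ implies $\Gamma(u)\ge\varepsilon\int u$.*

**Proof.** Let $u_j$ be probability densities with $\Gamma(u_j)\to0$. It suffices to show that, after affine changes of variables, a subsequence converges in $L^1$ to a log-concave density.

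*Step 1. If $u_j\,dx$ converges weakly to a probability measure $\mu$, then $\mu$ is log-concave.*

Let $\gamma$ be a centred Gaussian density and $\varphi=\mu*\gamma$. Then $u_j*\gamma\to\varphi$ pointwise, hence in $L^1$. By Theorem 4 b) and (2.3), for each direction in $R^{n+1}$ the restriction of $\hat\varphi$ to almost every line has $\omega=0$.

Suppose that the continuous function $-\log\varphi$ is not convex. Then some segment has its endpoints strictly above the graph and an inner point strictly below it. On all nearby parallel lines, $\hat\varphi$ vanishes on an interval lying between two intervals on which it has a positive lower bound. On these lines $\omega>0$, a contradiction. So $\varphi$ is log-concave. Now let the variance of $\gamma$ tend to $0$.

*Step 2. If probability densities $v_j$ on $R^1$ satisfy $\omega(v_j)\to0$ and*

$$\lim_{R\to\infty}\limsup_{j\to\infty}e_j(R)=0,\qquad e_j(R)=\int\big[\min(v_j,1/R)+(v_j-R)_+\big],\tag{3.1}$$

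*then suitable translates of them have a subsequence converging in $L^1$.*

Comparing the level sets at heights between $1/R$ and $R$ with intervals, we obtain

$$\|v_j(\cdot+t)-v_j\|\le2e_j(R)+2\omega(v_j)+2R|t|.$$

Moreover, some level set at a height in $[1/(2R),1/R]$ differs from an interval by measure $o(1)$ as $j\to\infty$. This interval has length at most $2R+o(1)$, and the mass of $v_j$ outside it is at most $e_j(R)+o(1)$. After moving the medians to $0$, the Kolmogorov–Riesz compactness theorem applies.

*Step 3. The theorem holds for $n=1$.*

Write $u=u_j$, $W=W_u$ and $m(s)=e^{-s}W(s)$. The function $W$ is nondecreasing. The function $m\le1$ is a probability density and a marginal of $\hat u$, so $\omega(m)\to0$.

For real $t$, restrict $u^\sharp$ to the polyhedron $t<s<t+7$, $x>W(t+3)(s-t-1)$, and integrate over $x$. We get

$$G_t(s)=e^{-s}\big(W(s)-W(t+3)(s-t-1)_+\big)_+\qquad(t<s<t+7).$$

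This function vanishes on $(t+2,t+3)$. Since $6e^{-3}<1/2$, on $(t,t+1)$ and $(t+6,t+7)$ it is at least $q(t)/e$, where

$$q(t)=\big(\min\{m(t),\ m(t+6)-\tfrac12m(t+3)\}\big)_+.$$

Hence $q(t)\le e\,\omega(G_t)\le24e\,\Gamma(G_t)$. Theorem 4 gives $\sum_{i\in\mathbb Z}\Gamma(G_{t+7i})\le\Gamma(u)$. Integrating over $0<t<7$, we find that $\int q\to0$.

For $a>0$ put $m_a=\min(m,a)$. Then

$$\tfrac12m_a(t)\le q(t)+|m_a(t+6)-m_a(t)|+|m_a(t+3)-m_a(t)|+a1_{\{m(t+3)>a\}}.$$

As in Step 2, $\|m_a(\cdot+t)-m_a\|\le2\omega(m)+2a|t|$. Therefore

$$\tfrac12\int m_a\le\int q+4\omega(m)+18a+a|\{m>a\}|.$$

Since $\int_0^\infty|\{m>a\}|\,da=1$, for $R>1$ there is $a\in[1/R,R^{-1/2}]$ with $a|\{m>a\}|\le2/\log R$. Thus the densities $m=m_j$ satisfy (3.1).

A mass-preserving dilation of $u_j$ translates $m_j$, so by Step 2 we may assume that $m_j$ converges in $L^1$. But

$$\int\big[\min(u_j,1/R)+(u_j-R)_+\big]=\int_{|s|>\log R}m_j(s)\,ds.$$

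Hence Step 2 applies to $u_j$ as well, and the limit is log-concave by Step 1.

*Step 4. In $R^n$, after affine changes of variables, a subsequence converges weakly to a log-concave density.*

Let $X_j,X_j'$ be independent random vectors with density $u_j$, and let $q_j(\theta)$ be the smallest median of $|\theta\cdot(X_j-X_j')|$. This function is homogeneous. By absolute continuity it has a positive lower bound on the unit sphere. Choose $\theta_{j1},\dots,\theta_{jn}$ with $q_j(\theta_{ji})=1$ whose determinant is at least half the supremum over all such systems.

By Theorem 4 b) and Step 3, along a subsequence suitable variables $a_j\theta_{ji}\cdot X_j+b_j$ converge in distribution to a law without atoms. The condition $q_j(\theta_{ji})=1$ keeps $|a_j|$ away from $0$ and $\infty$. So in the coordinates $\theta_{ji}\cdot x$, after translations, a subsequence converges weakly to a probability measure $\mu$.

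If $\mu$ were carried by a hyperplane with normal $(w_i)$, then $q_j(\sum_iw_i\theta_{ji})\to0$. Normalizing this vector and putting it in place of a $\theta_{ji}$ with $w_i\ne0$ would multiply the absolute value of the determinant by a factor tending to infinity, which is impossible. By Step 1, $\mu$ has a log-concave density.

*Step 5. If nonnegative integrable functions satisfy $\Gamma(u_j)\to0$, and $u_j\,dx\to\varphi\,dx$ weakly as finite measures, then $\|u_j-\varphi\|\to0$.*

We use induction on $n$, the case $n=0$ being trivial. Write $x=(y,t)$ with $t\in R^1$. Divide the $t$-axis into intervals $I$ of length $\rho$, and let $\Pi$ denote averaging in $t$ over these intervals. Put

$$a_{jI}(y)=\int_Iu_j(y,t)\,dt,\qquad a_I(y)=\int_I\varphi(y,t)\,dt.$$

By Theorem 4 and the inductive assumption, $a_{jI}\to a_I$ in $L^1$. By tightness, $\sum_I\|a_{jI}-a_I\|\to0$. In particular $\Pi u_j\to\Pi\varphi$ in $L^1$.

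An integrable log-concave $\ell$ on $R^1$ satisfies $\|\ell-\Pi\ell\|\le8\max_I\int_I\ell$. Indeed, an interval containing a mode and its two neighbours contribute at most twice this maximum each, and on either side of them the oscillations telescope. Hence every integrable $v\ge0$ satisfies

$$\|v-\Pi v\|\le10\Delta(v)+8\max_I\int_Iv.$$

By Step 3 we may use $\psi(v)=\varepsilon(1,\eta)\big(\Delta(v)-\eta\int v\big)_+$ in (2.3), for any $\eta>0$. This shows that $\int\Delta(u_j(y,\cdot))\,dy\to0$. Consequently

$$\limsup_j\|u_j-\varphi\|\le8\int\max_Ia_I(y)\,dy+\|\Pi\varphi-\varphi\|.$$

The right side tends to $0$ with $\rho$. Steps 4 and 5 together prove the theorem. ∎

**4. Proof of Theorems 2 and 3.** We now pass from the qualitative statement to a linear one. We cut off half-spaces on which the function is far from log-concave, and then show that what remains has only sparse holes.

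**Theorem 9.** *Let $P$ be generated by a log-concave function $p$ on $R^n$, and let $P(A)<\infty$. Then there is a convex set $K$ with*

$$P(A\triangle K)\le C_n\Gamma(p1_A).\tag{4.1}$$

*Moreover, $\Delta(u)\le C_n\Gamma(u)$ for every integrable $u\ge0$ on $R^n$.*

**Proof.** The second assertion follows from the first in dimension $n+1$. Take $p(x,s)=e^{-s}$ and $p1_A=\hat u$. Then $\ell(x)=\int1_K(x,s)e^{-s}ds$ is log-concave, and $\|u-\ell\|\le P(A\triangle K)\le C\Gamma(\hat u)\le C\Gamma(u)$.

To prove (4.1), put $u=p1_A$. Let $0<\eta\le10^{-4}$. We shall impose finitely many further upper bounds on $\eta$, all depending only on $n$. The constants $c,C$ in this proof do not depend on $\eta$.

*Step 1. Construction of $K$.*

Call a closed half-space $H$ removable from a convex set $Q$ if $\Delta(u1_{Q\cap H})>\eta\int_{Q\cap H}u$. Start with $Q_0=R^n$. As long as possible, choose $H_j$ removable from $Q_{j-1}$ such that $\int_{Q_{j-1}\cap H_j}u$ is at least half the supremum over removable half-spaces, and put $Q_j=Q_{j-1}\setminus H_j$. Let $Q=\bigcap Q_j$. By Theorem 8 and (2.1),

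$$P(A\setminus Q)\le\Gamma(u)/\varepsilon(n,\eta).\tag{4.2}$$

No half-space is removable from $Q$. This is clear if the process stops. Otherwise such a half-space would be removable from $Q_j$ for all large $j$, with mass at least $\int_{Q\cap H}u>0$, whereas the removed masses tend to zero.

Let $\mu$ be the measure with density $u1_Q$. We have shown:

$(*)$ *For every half-space $H$, the density of $\mu|_H$ lies within $L^1$-distance $2\eta\mu(H)$ of a log-concave function vanishing outside $H$.*

Let $v(x)$ be the minimum of $\mu(H)$ over the closed half-spaces $H\ni x$, and put $K=\{v>0\}$. This set is an intersection of open half-spaces, so it is convex. It contains the interior of the convex hull of the support of $\mu$, so $\mu(K^c)=0$. In view of (4.2), it remains to prove that $P(K\setminus A)\le C\Gamma(u)$.

*Step 2. A half-space attached to each point of $K$.*

Fix $x\in K$ and write $v=v(x)$; note that $v\le\mu(R^n)/2$. Take a half-space $H$ with $x\in\partial H$ and $\mu(H)=v$, and a parallel half-space $H_x\supset H$ with $\mu(H_x)=3v/2$. We claim that

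$$\mu(H'\cap H_x)\ge v/200\quad\text{for every half-space }H'\ni x.\tag{4.3}$$

Choose affine coordinates with $x=0$, $H=\{y_1\ge0\}$ and $H_x=\{y_1\ge-1\}$. Let $\ell$ be the function given by $(*)$ for $H_x$. The function $T(s)=\int_{y_1\ge s}\ell$ is log-concave, with $T(-1)\ge(3/2-3\eta)v$ and $T(0)\le(1+3\eta)v$. Hence

$$\mu\{y_1\ge6\}\le T(0)\big(T(0)/T(-1)\big)^6+3\eta v\le v/8.$$

Suppose that (4.3) fails for $H'=\{\theta\cdot y\ge0\}$. Then $\theta$ is not a negative multiple of the first basis vector $e_1$. The half-spaces

$$H^t=\{((1-t)e_1+t\theta)\cdot y\ge0\}\qquad(0\le t\le1)$$

lie in $H\cup H'$, and each has measure at least $v$. The continuous function $\mu(H^t\setminus H_x)$ vanishes at $t=0$ and exceeds $v/2$ at $t=1$. Fix $t$ for which it equals $v/2$, and put $\nu=\mu|_{H^t}$. The total mass of $\nu$ lies between $v$ and $2v$, and

$$\nu\{y_1<-1\}=v/2,\qquad\nu\{-1\le y_1<0\}<v/200,\qquad\nu\{0\le y_1\le6\}\ge v/3.$$

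By $(*)$, the first marginal of $\nu$ lies within $4\eta v$ of a log-concave function $g$. So there are $s_0\in[-1,0)$ and $s_1\in[0,6]$ with $g(s_0)\le v/100$ and $g(s_1)\ge v/20$. Log-concavity gives $g(s)\le g(s_0)e^{-(s_0-s)/7}$ for $s<s_0$. Then $\int_{-\infty}^{-1}g\le7v/100$, which contradicts $\nu\{y_1<-1\}=v/2$. This proves (4.3).

*Step 3. An ellipsoid attached to each point of $K$.*

Now choose affine coordinates in which the probability density $\bar\ell=\ell/\int\ell$ has mean zero and identity covariance; all densities are transformed accordingly. Such a density is at most $C$ everywhere and at least $c$ on the ball $|y|\le1/9$ [14, Theorem 5.14]. The convex set $\{\bar\ell\ge c/e\}$ contains this ball and has volume at most $e/c$, so its diameter is bounded in terms of $n$. By log-concavity,

$$\bar\ell(y)\le Ce^{-c|y|}.\tag{4.4}$$

By (4.3), every half-space containing $x$ has $\bar\ell$-mass at least $1/400$. So (4.4) gives $|x|\le C$. It also gives $r=r(n)>0$ such that every half-space meeting the ball of radius $r$ about $x$ has mass at least $1/800$.

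Each point $y$ of this ball lies in a closed half-space in whose interior $\bar\ell\le\bar\ell(y)$. Thus $\int\min(\bar\ell(y),Ce^{-c|z|})\,dz\ge1/800$, and $\bar\ell(y)$ is bounded below by a positive constant.

Let $E_x(t)$ be the open ball of radius $tr/16$ about $x$. We have shown that $cv\le\ell\le Cv$ on $E_x(16)$; in particular $E_x(16)\subset H_x$. By $(*)$, all points of $E_x(16)$ outside a set of volume $C\eta$ lie in $A\cap Q$ and satisfy $cv\le p\le Cv$, with new constants. Call these points regular.

For small $\eta$, each $y\in E_x(8)$ is the midpoint of two regular points, so $p(y)\ge cv$. For each $y\in E_x(4)$ there is a regular $z$ with $2z-y\in E_x(8)$, so $p(y)\le p(z)^2/p(2z-y)\le Cv$.

We return to the original coordinates, in which $E_x(t)$ is an ellipsoid, and put $V_x=|E_x(1)|$. Then

$$c\,\frac{v(x)}{V_x}\le p\le C\,\frac{v(x)}{V_x}\ \text{ on }E_x(4),\qquad|E_x(4)\setminus(A\cap Q)|\le C\eta V_x.\tag{4.5}$$

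By $(*)$ and (4.4), for every set $U$ and every $t\ge1$,

$$\mu(U\cap H_x)\le C_1v(x)\Big(\eta+\frac1t+\frac{|U\cap E_x(t)|}{V_x}\Big).\tag{4.6}$$

If a half-space $H'$ meets $E_x(3)$, then $H'\cap E_x(4)$ contains a translate of $E_x(1/2)$. So, for small $\eta$, (4.5) gives

$$\mu(H'\cap E_x(4))\ge c_1v(x).\tag{4.7}$$

Here $C_1$ and $c_1\le1$ depend only on $n$.

*Step 4. Comparison of the ellipsoids.*

Put $c_2=2c_1/3$. We claim that if $x,x'\in K$, $v(x')\ge c_2v(x)$ and $H_x$ meets $E_{x'}(3)$, then

$$E_x(c)-x\subset E_{x'}(1)-x'\subset E_x(C)-x,\qquad x'\in E_x(C).\tag{4.8}$$

Let $U=E_{x'}(4)$. By (4.7), $\mu(U\cap H_x)\ge c_1v(x')\ge c_1c_2v(x)$. Fix $t_0=t_0(n)$ so large, and take $\eta$ so small, that $C_1(\eta+1/t_0)\le c_1c_2/2$. Then (4.6) gives $|U\cap E_x(t_0)|\ge cV_x$.

Applying (4.6) to $U\setminus E_x(t_0)$, we also find $\mu(U\cap E_x(t_0))\ge c_1v(x')/2$. By (4.5) at $x'$, this gives $|U\cap E_x(t_0)|\ge cV_{x'}$.

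So the intersection of the ellipsoids $U$ and $E_x(t_0)$ fills a fixed proportion of each. In coordinates in which either of them is the unit ball, all semiaxes of the other are therefore bounded below. This proves (4.8).

*Step 5. A covering of $K$.*

Let $0<\rho<1$, and take a maximal set $Z\subset K$ for which the ellipsoids $E_x(\rho)$, $x\in Z$, are disjoint. The set $Z$ is countable.

For $x'\in K$ there is $x\in Z$ such that $E_x(\rho)$ meets $E_{x'}(\rho)$. Then $H_{x'}$ meets $E_x(3)$, and (4.7) gives $v(x')\ge c_2v(x)$. Also $H_x$ meets $E_{x'}(3)$. By (4.8), $x'\in E_x((1+C)\rho)$. We fix $\rho=\rho(n)$ with $(1+C)\rho\le1$. Then the ellipsoids $E_x(1)$, $x\in Z$, cover $K$.

For distinct $x,x'\in Z$, draw an arrow from $x$ to $x'$ if $v(x)\le v(x')$ and $H_x$ meets $E_{x'}(2)$. For fixed $x$, the corresponding ellipsoids $E_{x'}(\rho)$ are disjoint. By (4.8) they have volume at least $cV_x$ and lie in $E_x(C)$. So at most $N=N(n)$ arrows leave any point.

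Every finite subgraph therefore has a vertex with at most $2N$ neighbours. By induction, every finite subset of $Z$ splits into $2N+1$ classes with no arrows inside a class.

Let $x_1,x_2,\dots$ be one such class, listed in order of nondecreasing $v$. Then

$$R_j=H_{x_j}\setminus\bigcup_{i<j}H_{x_i}\supset E_{x_j}(2).$$

By (4.5), for small $\eta$ Theorem 7 applies to $u1_{R_j}$ and $E_{x_j}(1)$. It gives

$$P(E_{x_j}(1)\setminus A)\le C\,\Gamma(u1_{R_j}).$$

Sum over the class by means of (2.1), then sum over the classes, and exhaust $Z$ by finite sets. We obtain $P(K\setminus A)\le C(2N+1)\Gamma(u)$. Fixing $\eta=\eta(n)$ and adding (4.2) completes the proof. ∎

**Proof of Theorem 2.** Let $M=P(A)^\lambda P(B)^{1-\lambda}$. The functions

$$p1_A/P(A),\qquad p1_B/P(B),\qquad p1_S/M$$

form a triple of deficit $D=(P(S)/M-1)/(\lambda(1-\lambda))$. Since $P(S)\ge M$, (4.1) shows that each of $\kappa_P(A),\kappa_P(B),\kappa_P(S)$ is at most $C_nD$. ∎

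**Proof of Theorem 3.** We may assume that the $f_i$ are Borel functions of integral $1$. For $k=2$ the assertion follows from $\Delta\le C_n\Gamma$ and $\int h\ge1$.

For general $k$ and nonempty $J\subset\{1,\dots,k\}$, put $\Lambda_J=\sum_{i\in J}\lambda_i$ and

$$h_J(z)=\sup\Big\{\prod_{i\in J}f_i(x_i)^{\lambda_i/\Lambda_J}:\ \sum_{i\in J}\lambda_ix_i=\Lambda_Jz\Big\},\qquad L_J=\Lambda_J\log\int h_J.$$

The sets $\{h_J>t\}$ are analytic, so $h_J$ is Lebesgue measurable. By (1.2), $0\le L_J\le\log\int h$. For disjoint $J,J'$ the case $k=2$ gives

$$L_{J\cup J'}\ge L_J+L_{J'}+c\,\frac{\Lambda_J\Lambda_{J'}}{\Lambda_J+\Lambda_{J'}}\,\kappa(h_J).$$

Use this successively with $J=\{i\}$ and $J'=\{1,\dots,i-1\}$, noting that $\Lambda_{J'}\ge\lambda_i$. Use it also with $J=\{1\}$ and $J'=\{2,\dots,k\}$. We obtain

$$\log\int h\ge\frac c2\sum_{i\ge2}\lambda_i\kappa(f_i),\qquad\log\int h\ge c\lambda_1(1-\lambda_1)\kappa(f_1).$$

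Finally let $J$ consist of the odd indices and $J'$ of the even ones. Then $\Lambda_J\ge1/2$ and $\Lambda_{J'}\ge(1-\lambda_1)/2$. The case $k=2$, applied to $h_J,h_{J'},h$, gives $\log\int h\ge c(1-\lambda_1)\kappa(h)/4$. Averaging the three estimates and using $\int h\ge1+\log\int h$, we get (1.4). ∎

**5. Sharpness and further inequalities.** We first show that (1.3) and (1.4) are optimal in the sense stated in the introduction. The examples are indicator functions of sets on the line, with Lebesgue measure; for $n>1$ multiply the sets by a unit cube. Since $\omega\le\Delta$, we have $\kappa(1_A)=\kappa(A)$ for these sets.

Fix $i$. Take $A_i=[0,1/3]\cup[2/3,1]$ and $A_j=[0,1]$ for $j\ne i$, and let $S=\sum\lambda_jA_j$. Then $\kappa(A_i)=1/2$, while

$$\frac{|S|}{\prod|A_j|^{\lambda_j}}\le\min\big\{(3/2)^{\lambda_i},\ 1+2(1-\lambda_i)\big\}\le1+4\lambda_i(1-\lambda_i).$$

So the coefficient of $\kappa(f_i)$ has the right order. If $i=1$ and $\lambda_1\ge7/8$, then $S$ consists of two intervals of length at least $1/3$, separated by a gap of length at least $1/6$. So the coefficient of $\kappa(h)$ has the right order too. For $\lambda_1<7/8$ this follows by taking all $A_j=[0,1]$ and $S=[0,1]\cup[2,3]$.

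No power smaller than $1$ is possible. For $\kappa(f_i)$, let $A_i$ be $[0,1]$ with a central gap of length $\varepsilon\to0$, the other sets and $S$ being $[0,1]$. For $\kappa(h)$, take all $A_j=[0,1]$ and $S=[0,1]\cup[2,2+\varepsilon]$.

We close with two consequences of the optimal dependence on the weights.

**Theorem 10.** *If $A,B,S\subset R^n$ have finite positive volume and $S\supset A+B$, then*

$$|S|^{1/n}\ge|A|^{1/n}+|B|^{1/n}+c_n\min(|A|,|B|)^{1/n}\big(\kappa(A)+\kappa(B)+\kappa(S)\big).$$

*In particular, if $A$ is compact with $|A|>0$ and $B$ is a convex body, then*

$$\liminf_{t\downarrow0}\frac{|A+tB|-|A|}t\ge n|A|^{1-1/n}|B|^{1/n}\big(1+c_n\kappa(A)\big).\tag{5.1}$$

**Proof.** Put $a=|A|^{1/n}$, $b=|B|^{1/n}$ and $\lambda=a/(a+b)$. Apply Theorem 2 to $A/a$, $B/b$, $S/(a+b)$, take $n$th roots, and note that $(a+b)\lambda(1-\lambda)\ge\min(a,b)/2$. For (5.1), replace $B$ by $tB$. ∎

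When $B$ is a Euclidean ball, a related estimate was proved by Figalli and Zhang [9]. They compare the perimeter of a set with that of a nearby convex set, rather than with that of the ball, and their remainder has a logarithmic loss for $n\ge3$.

**Theorem 11.** *Let $P$ be a probability measure on $R^n$ with a density $p$ such that $p(x)e^{|x|^2/2}$ is log-concave. Let $\varphi$ be a $C^2$ function, bounded together with its first and second derivatives, with $\int e^\varphi dP=1$. Then*

$$\frac12\int|\nabla\varphi|^2e^\varphi\,dP-\int\varphi e^\varphi\,dP\ge c_n\,\kappa(e^\varphi p).$$

**Proof.** We follow Bobkov and Ledoux [2]. For $0<t<1/2$ put

$$\varphi_t(z)=\sup_w\Big[\varphi(z+w)-\frac{1-t}{2t}|w|^2\Big].$$

By Taylor's formula, $\varphi_t\le\varphi+\frac t2|\nabla\varphi|^2+O(t^2)$ uniformly as $t\to0$. The assumption on $p$ means that

$$p((1-t)x+ty)\ge p(x)^{1-t}p(y)^te^{t(1-t)|x-y|^2/2}.$$

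So $f_1=e^{\varphi/(1-t)}p$, $f_2=p$ and $h=e^{\varphi_t}p$ satisfy (1.1) with weights $1-t$ and $t$. Theorem 3 gives

$$1+\frac t2\int|\nabla\varphi|^2e^\varphi dP+O(t^2)\ge\Big(1+t\int\varphi e^\varphi dP+O(t^2)\Big)\big(1+c_nt(1-t)\kappa(f_1)\big).$$

Since $f_1\to e^\varphi p$ in $L^1$, the assertion follows as $t\to0$. ∎
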